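# A Better-than-Half Approximation for Storage Allocation with Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Storage Allocation Problem* (SAP), each request asks for a contiguous block of a resource during a fixed time interval, and we seek a most profitable set of requests that can be served together. Bar-Yehuda, Beder and Cohen gave a guarantee of about $1/2.582$ when the capacity is constant over time. We let the capacity vary arbitrarily, and give a deterministic polynomial-time algorithm with guarantee $1/2+\epsilon_0$ for an absolute constant $\epsilon_0>0$. The best previous polynomial-time guarantee in this setting is $1/2-\epsilon$. The barrier of $1/2$ had been passed only for constant capacity, or in quasi-polynomial time for quasi-polynomially bounded capacities. Our constant $\epsilon_0$ is very small, and we do not improve the best known ratio for constant capacity.

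## 1 Introduction

Time is divided into slots, and slot $t$ has a *capacity* $c(t)$. Each of $n$ requests has an interval $I_j$ of slots, a *bandwidth* $b_j$ and a *profit* $p_j$. In the *Bandwidth Allocation Problem* (BAP) we select requests of maximum total profit whose bandwidths respect the capacity of every slot. In SAP each selected request must also receive a contiguous block of addresses, which it keeps throughout its interval.

SAP models a memory, or a band of frequencies, whose available size changes with time. Geometrically, a request is a rectangle that can slide only vertically, and the selected rectangles must be drawn disjointly under the graph of $c$. With a single slot this is the knapsack problem. In the related *Dynamic Storage Allocation* problem (DSA), all rectangles must be drawn and the height used is minimized.

### 1.1 Prior Work and Our Contribution

For SAP with constant capacity, Phillips et al. [18], Leonardi et al. [15] and Bar-Noy et al. [4] obtained guarantees of $1/35$, $1/12$ and $1/7$. Bar-Yehuda, Beder and Cohen [5] obtained $(2+1/(e-1))^{-1}-\epsilon$ for both BAP and SAP. For SAP this was improved to $1/2-\epsilon$ in [6], and to $32/63-\epsilon$ by Mömke and Wiese [17]. BAP now has a polynomial-time approximation scheme, even with arbitrary capacities [13].

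For SAP with arbitrary capacities, Bar-Yehuda, Beder and Rawitz [7] obtained $1/9-\epsilon$, and Mömke and Wiese [16] obtained $1/2-\epsilon$. The closest earlier work is [17], which reaches $1/1.997-\epsilon$. That algorithm takes quasi-polynomial time and requires quasi-polynomially bounded capacities.

We give a deterministic polynomial-time algorithm with guarantee $1/2+\epsilon_0$ for arbitrary capacities, with all numbers given in binary (Theorem 1). This improves the ratio of the SAP theorem of [5] and removes its assumption of constant capacity. To our knowledge it is the first polynomial-time guarantee above $1/2$ for the general problem. We do not optimize $\epsilon_0$, and for constant capacity the ratio of [17] is better.

As in [17], the obstacle is formed by wide requests that lie almost on the ground. We call them *anchors*. The proof has three parts.

1. We can collect almost all the profit outside the anchors (Section 3).
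2. Iterated slices, in the manner of [5], give every request an intrinsic scale. We can combine the anchors with a constant fraction of the narrow requests whose ceiling is low relative to this scale (Section 4).
3. The other narrow requests belong to one known thin packing. We combine them with a sample of the anchors, using a list of packings that is computed without knowing the anchors (Section 5).

We borrow several ideas. Grouping by bottleneck appears in [8, 16], and reserving space for thin requests appears in [14, 17]. The dynamic programs of Lemmas 2, 4 and 8 descend from [1], [3] and [2, 8], respectively. The counters in Lemma 9 follow the online quantile tracking rule used in [12].

## 2 Preliminaries

### 2.1 Problem Formulation

There are $O(n)$ slots. Capacities, bandwidths and profits are positive integers. The *bottleneck* of $j$ is $c_j=\min_{t\in I_j}c(t)\ge b_j$, and its *post* is a fixed slot attaining this minimum. Two requests *overlap* if they share a slot.

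A solution $(S,Y)$ gives each $j\in S$ a height $Y(j)\in[0,c_j-b_j]$, such that overlapping requests have disjoint ranges $(Y(j),Y(j)+b_j)$. Real heights are harmless, since rounding them down preserves feasibility. A set *fits into height $h$* if it has such an assignment under the constant capacity $h$. Its *load* at a slot is the total bandwidth of its requests there.

In the analysis we fix an optimal solution $(S^*,Y)$ with integer heights, and scale profits so that $p(S^*)=1$.

Let $m\ge16$ be a large absolute constant, chosen in Section 6. Put
$$\gamma=1/m,\qquad \Lambda=2^m,\qquad K=\text{the least power of two}\ge 2m8^m,\qquad \eta=1/(256K^2).$$
The constant $\epsilon\le1/\Lambda$, a reciprocal of an integer, is chosen after these. Lemma 5 then supplies a constant $\delta\le\epsilon$. The notation $O(\cdot)$ hides only absolute constants, whereas *bounded* means bounded in terms of all our constants.

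A request is *wide* if $b_j\ge\delta c_j$, and *narrow* otherwise. The set of *anchors* is
$$G=\{j\in S^*:\ j\text{ is wide and }Y(j)\le\delta^5c_j\}.$$
No anchor $B$ lies above another anchor $A$ at the post of $A$, since that would give $Y(B)\ge\delta c_A\ge\delta c_B$.

### 2.2 Known Results

**Fact 1** ([7]). *SAP has a polynomial-time $1/10$-approximation algorithm.*

**Fact 2** ([16]). *For all fixed $\delta,\epsilon>0$, SAP has a polynomial-time $(1-\epsilon)$-approximation algorithm on instances with $b_j\ge\delta c_j$ for all $j$.*

**Fact 3** ([11, 9]). *Requests with load at most $L$ can be fitted into height $3L$ in polynomial time. If their bandwidths are at most $h\le L$, they can also be fitted into height $(1+O((h/L)^{1/7}))L$.*

**Fact 4** ([4]). *Selecting a most profitable set of jobs to schedule non-preemptively on one machine, within given release times and deadlines, has a polynomial-time $1/3$-approximation algorithm.*

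**Fact 5** ([8, Section 4.1]). *Let $k\ge2$ be an integer. A feasible BAP solution with $b_j>c_j/k$ for all $j$ splits into $2k$ classes, in each of which the rectangles $I_j\times(c_j-b_j,c_j)$ are disjoint.*

**Fact 6** ([10]). *Every planar graph has a random vertex set, containing each vertex with probability at most $\epsilon$, whose removal leaves a graph of treedepth bounded in terms of $\epsilon$. In particular, all remaining paths have bounded length.*

We also use *grouping with parameters $(D,M)$*. Choose a residue modulo $M$, and delete the requests with $c_j\in[D^i,D^{i+1})$ for $i$ in that residue class. Some residue loses at most a $1/M$ fraction of any given profit, and our algorithms try all residues. The remaining requests form groups. Each group has bottlenecks in a range $[Dz,D^Mz)$, and all lower groups have bottlenecks below $z$. Solutions for different groups can be united, provided each uses only heights at least its own $z$.

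### 2.3 Slices

Suppose each request of a set $X$ is *allowed* for certain orders $k$. For $k=0,1,\dots,\lceil\log_2\max c\rceil$ we construct $r$ *slices of order $k$*, one after another. Each is a $1/10$-approximate solution for the constant capacity $2^k$, among the requests that are allowed for $k$ and not yet used.

**Lemma 1.** *Suppose each $Z_k\subseteq X$ fits into height $2^k$, is allowed for $k$, and avoids all slices of order at most $k$. Then $\sum_kp(Z_k)$ is at most $10/r$ times the total profit of the slices.*

*Proof.* Each of the $r$ slices of order $k$ has profit at least $p(Z_k)/10$. ∎

Apply this construction to all requests with $r=m$, allowing $j$ for $k$ when $K2^k\le c_j$. Let $R$ be the union of the slices. Put $\rho_j=2^k$ if $j$ lies in a slice of order $k$, and $\rho_j=c_j$ if $j\notin R$.

Stack the slices from the ground up, in the order of construction. In this *stack*, the top of $j\in R$ is at most $2m\rho_j\le c_j$. Hence $R$ is feasible and $p(R)\le1$.

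Call a set *thin* if it is a union of sets $Z_k$, where $Z_k$ fits into height $2^k$ and $\rho_j\ge K2^k$ for all $j\in Z_k$. By Lemma 1, **a thin set has profit at most $10\gamma$**.

### 2.4 Tiles

Draw slot $t$ as the column $[2t,2t+1]$, and the interval of slots $s,\dots,t$ as $[2s,2t+1]$. Between consecutive slots there is a *gap column*. A *tile* is a rectangle over an interval, possibly with a *mast*. A mast is a rectangle standing on the tile in one of its gap columns. Tiles are *disjoint* if their interiors are.

Given a disjoint family, list the tiles of each column from bottom to top. A tile has *depth* 1 if it is first or last in some list. It has depth at most $d+1$ if it is adjacent in some list to a tile of depth at most $d$.

**Lemma 2.** *Fix $d$. Given tiles with nonnegative weights, we can find in polynomial time a disjoint family that weighs at least as much as every disjoint family whose tiles have depth at most $d$.*

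*Proof.* Replace the heights by their ranks. Shrink the tiles by distinct amounts smaller than $1/4$, so that different tiles share no coordinate. This preserves disjointness and intersection. Enclose the tiles in a frame. Form a grid from all these coordinates and, for each tile, one further abscissa near the middle of each column.

Let $k$ be a large constant, and consider the simple grid polygons with at most $k$ corners. For each polygon, in order of area, take the best of the following: no tile, one tile inside it, or the union of the solutions over a partition into at most $k$ smaller such polygons. This takes polynomial time.

Consider a family of depth at most $d$. Join each of its tiles by a vertical *link* to the frame or to a tile of smaller depth, using distinct abscissas. Extend every vertical side through free space until it meets a tile or the frame. We obtain a plane graph whose inner faces are tiles and empty rectangles.

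Form a spanning tree from the links and the boundaries of the frame and the tiles, omitting one edge from each boundary. Every path in this tree consists of $O(d)$ straight segments. The non-tree edges form a spanning tree of the dual graph, which we root at the outer face. The faces of a dual subtree fill a fundamental cycle, so they form a polygon with $O(d)$ corners.

A tile has one non-tree edge. Each side of an empty face involves only one tile, one link or the frame, so that face has $O(1)$ non-tree edges. Thus the polygon of each subtree splits into one face and $O(1)$ polygons of smaller subtrees. The algorithm considers all these partitions. ∎

### 2.5 Pieces

**Lemma 3.** *For each slot $t$ let $F(t)$ be a closed, possibly empty, interval of heights. The slots with $F(t)\neq\emptyset$ can be partitioned into intervals, called pieces, such that:*

1. *The sets $F(t)$ of a piece have a common point. We call the lowest one the line of the piece.*
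2. *Every interval $I$ with $\bigcap_{t\in I}F(t)\ne\emptyset$ meets at most two pieces.*

*Proof.* Construct maximal pieces greedily from the left. An interval meeting three pieces contains the middle one and the next slot, which contradicts maximality. ∎

## 3 Solutions Without Anchors

We begin with a vector version of BAP in which the capacity may be slightly exceeded.

**Lemma 4.** *Fix $k$ and $\xi\in(0,1)$. Suppose each request has a list of options in $[0,1]^k$, and a selected request uses one option throughout its interval. In polynomial time we can find a selection with load at most $1+\xi$ in every slot and coordinate. Its profit is at least $1-\xi$ times the optimum for load at most $1$.*

*Proof.* Round the options down to multiples of $\xi/(2n)$. It now suffices to achieve load $1+\xi/2$. A *profile* on an interval $J$ is a vector-valued step function with at most $N$ steps, whose values are such multiples and are at most $1+\xi/2$. Here $N$ is a constant chosen below.

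A state of our dynamic program is an interval $J$ with a profile $\psi$, which bounds the load chosen so far. A transition does three things:

- It chooses a *pivot* $t\in J$ and a profile $\varphi$ with $\psi+\varphi\le1+\xi/2$.
- It takes a best selection of requests with $t\in I_j\subseteq J$ whose load is at most $\varphi$.
- On each side of $t$, it either stops or continues with a profile $\psi'\ge\psi+\varphi$.

The load of the selection is monotone on each side of $t$. Finding it is therefore a knapsack problem with constantly many constraints and polynomially bounded integer data. The program runs in polynomial time and respects the load bound.

Let $S$ be an optimal selection. Let $\mu(t)$ be the fraction of its profit that comes from requests starting at $t$. Draw an infinite sequence of independent slots from $\mu$. Build a search tree in which the pivot of a node's interval $J_v$ is the first draw in $J_v$, and intervals of measure zero are leaves. Attach each request to the highest node whose pivot it contains.

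Put $\alpha=\xi/8$, and discard a request attached to $v$ if $\mu(I_j)<\alpha\mu(J_v)$. In that event, on one of the two sides, $J_v$ contains the shortest extension of $I_j$ of measure above $\mu(I_j)/(2\alpha)$. The first draw in that extension then lies in $I_j$. So the event has probability at most $4\alpha=\xi/2$.

Let $\ell_v$ be the sum of all coordinates of the options remaining at $v$. Then
$$\sum_v\mu(J_v)\ell_v\le\frac1\alpha\sum_t\mu(t)\cdot(\text{sum of the coordinates of the load of }S\text{ at }t)\le\frac k\alpha .$$
Let $Q$ be an integer. By monotonicity, $J_v$ splits into at most $2Q+2$ intervals on each of which the load attached to $v$ varies by at most $\ell_v/Q$. Let $\varphi_v$ be the coordinatewise maximum of that load on each interval.

Fix a point $x$ between two slots of a node. For an independent pivot and slot drawn from $\mu$ in this node, the pivot lies between $x$ and the slot, inclusive, with probability at least $1/4$. Hence the child containing $x$ has at most $3/4$ of the node's measure in expectation.

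Charge each node $w$ the amount $\ell_w/Q$. If $v$ is the ancestor $D$ levels above $w$ and $\varphi_v$ is not constant on $J_w$, charge $w$ an additional $\ell_v$. Choosing $Q$ and then $D$ large gives
$$\mathbb E\sum_w\mu(J_w)\,\mathrm{charge}(w)\le\frac k\alpha\Big(\frac1Q+(2Q+1)(3/4)^{D-1}\Big)\le\frac{\xi^2}4 .$$
On each path, stop at the first node where the accumulated charge exceeds $\xi/2$. These nodes have expected total measure at most $\xi/2$, so stopping loses an expected fraction at most $\xi/2$ of the profit.

At every surviving node $w$, let $\psi_w$ be the sum of the functions $\varphi_v$ of its proper ancestors. In this sum, once the path is $D$ levels below $v$, replace $\varphi_v$ permanently by its maximum on the interval of the node at that level. Then $\psi_w$ has at most $N=D(2Q+2)$ steps. Moreover, $\psi_w+\varphi_w$ exceeds the true load by at most the accumulated charge. The surviving tree is thus a run of the program, with expected profit at least $(1-\xi)p(S)$. ∎

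**Lemma 5.** *There are a finite set $\Delta\subset(0,\epsilon]$, depending only on $\epsilon$, and a polynomial-time algorithm whose profit is at least $1-p(G)-O(\epsilon)$ for some $\delta\in\Delta$.*

*Proof.* Given $\delta$, put $D=8/(\epsilon\delta^5)$, $M=1/\epsilon$ and $\xi=D^{-M}$. Let $\delta'<\delta$ be sufficiently small in terms of these constants, and call $j$ *tiny* if $b_j\le\delta'c_j$. Starting from $\epsilon$, iterate $\delta\mapsto\delta'$ and let $\Delta$ consist of the first $M$ terms. For one of them, the requests of $S^*$ that are neither wide nor tiny have profit at most $\epsilon$. Delete these requests and $G$. Group with parameters $(D,M)$, and consider one group.

Its wide requests now lie above $\delta^5Dz=8z/\epsilon$. Cut $[0,8z/\epsilon]$ into $1/\epsilon$ strips of height $8z$. A tiny request meets at most two of them. Delete the requests meeting the cheapest strip, and lower everything above that strip by $8z$. This loses at most a $2\epsilon$ fraction of the profit, and every top is now at most $c_j-8z$.

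Put $\omega=\xi z/4$ and $\omega_1=(1+\xi/4)\omega$. We define an instance of Lemma 4 with $k=D^Mz/\omega$ coordinates. Coordinate $r$ stands for the *row*
$$[\,2z+r(1+\xi)\omega,\ 2z+(r+1)(1+\xi)\omega\,].$$
A tiny request may use any row under $c_j$, with demand $b_j/\omega_1$. A wide request may use consecutive rows under $c_j$ of total height at least $b_j$, with demand 1 in each.

The modified optimum yields a selection of load at most 1. Assign a tiny request to row $r$ if its bottom lies in $[r\omega,(r+1)\omega)$. Assign a wide request to all rows $r$ for which this interval lies in its range. Tiny requests contribute load at most $\omega+\max b_j\le\omega_1$ to a row, and never overlap a wide request of that row. A wide request has $b_j\ge z$, so it receives height at least $(b_j-2\omega)(1+\xi)\ge b_j$. The assigned rows end at most $4z$ above the request's top, and hence under $c_j$.

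Apply Lemma 4 with accuracy $\xi'=\min\{\epsilon,\xi/8,1/(6k)\}$. Overlapping wide requests then share no row.

Remove every tiny request that overlaps a wide request of its row. Consider the removed requests of one row that contain a slot $t$. Each contains the nearest slot to the left or to the right of $t$, inclusive, at which a wide request occupies the row. So all removed requests together have load at most $2k\xi'\omega_1\le z/3$. By Fact 3 we can place them in $[z,2z]$.

The other tiny requests of a row have load at most $(1+\xi/2)\omega$. For small $\delta'$, Fact 3 fits them into the row. ∎

From now on $\delta$ is the value given by Lemma 5. Our algorithms try all values in $\Delta$.

## 4 Low Requests

Let $j\in S^*$ be narrow. Its *ceiling* $g_j$ is the minimum of $c_j$ and the bottoms of the overlapping anchors above it. Its *floor* is the highest top of an overlapping anchor below it, or 0 if there is none. Its *window* is the range from floor to ceiling.

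Call $j$ *low* if $g_j<K\rho_j$, and *high* otherwise. Denote the two sets by $\mathrm{Low}$ and $\mathrm{High}$. Note that $\mathrm{High}\subseteq R$.

**Lemma 6.** *There is $\beta_1>0$, depending only on $\gamma$, and a polynomial-time algorithm with profit at least*
$$p(G)-2\epsilon+\beta_1\big(p(\mathrm{Low})-O(\gamma)\big).$$

*Proof.* Steps 1–5 are part of the analysis. They turn the anchors and a constant fraction of the low requests into tiles. Step 6 gives the algorithm.

**Step 1: scales.** The *scale* of a low request is the power of two $\sigma$ with $\sigma<g_j\le2\sigma$. The requests with $\rho_j\ge2K\sigma$ form a thin set, and we discard them. Every other low request satisfies
$$\sigma/K<\rho_j<2K\sigma.$$
Call any narrow request *eligible for $\sigma$* if these inequalities hold. A request is eligible for $O(\log K)$ scales.

Keep the most profitable residue class of $\log_2\sigma$ modulo 3. The *zones* $[\sigma/2,4\sigma]$ of this class partition the positive heights. The *grid lines* are 0 and the multiples of $\eta\sigma$ in each zone. Only zones meeting $[1,\max c]$ matter. A remaining low request is *tall* if $b_j\ge\eta\sigma$.

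**Step 2: breaking long chains.** Consider the rectangles of the anchors and the tall requests. A *region* is a zone together with a maximal interval of slots where no such rectangle has its bottom below the zone and its top above it.

Each rectangle has a *top region*, in the zone whose range $(\sigma/2,4\sigma]$ contains its top. If its bottom is positive it also has a *bottom region*, defined using $[\sigma/2,4\sigma)$. Join these two regions by an edge when they differ. The resulting graph is planar: draw the regions as horizontal bars, and each edge vertically over a slot of its rectangle.

Apply Fact 6, and delete the rectangles whose top region is removed. For each low request with $g_j<c_j$, fix an anchor that defines its ceiling, and delete the request if that anchor is deleted. Some outcome loses profit at most $2\epsilon$. Recompute the floors with respect to the surviving anchors.

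A low request that is not tall is *roomy* if its window has length at least $2\eta\sigma$, and *tight* otherwise. Keep only the most profitable of the three kinds.

**Step 3: raising and boxing.** Process the anchors, and the tall requests if they were kept, in nonincreasing order of their tops. Raise each one until it meets the capacity, another rectangle or a box, or until its top or bottom lies on a grid line. The boxes of a zone are constructed after all rectangles with tops in higher zones are raised, and before any others are. Raising preserves the vertical order in every column, and leaves the bottom of an anchor $A$ at most $2\delta^5c_A$.

*Roomy requests of scale $\sigma$.* Assign each to the highest strip between consecutive multiples of $\eta\sigma$ that lies in its original window. Cut their packing in $S^*$ at the multiples of $\eta\sigma$. This splits the requests of one strip into at most $4/\eta$ sets that fit into height $\eta\sigma$. Keep the best set. Each component of the union of its intervals, times the strip, is a box.

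*Tight requests of scale $\sigma$.* We now take ceilings with respect to the raised anchors. They have risen by at most $\eta\sigma$ and are still at most $2\sigma$, and the floors have not moved. So every window has length below $3\eta\sigma$.

Let $F(t)$ consist of the heights in the zone that are at most $c(t)$ and are not interior to an anchor at $t$. The top of an anchor is more than eight times its bottom, so $F(t)$ is an interval. The window of $j$ is $\bigcap_{t\in I_j}F(t)$.

Apply Lemma 3, and discard each request whose window contains the line of a piece that it meets. At any slot, these requests lie within $3\eta\sigma$ of one of three lines, so their load is at most $18\eta\sigma$. Every other request meets two pieces, and its window lies strictly between their lines.

Call the requests that cross one boundary between pieces a *clique*. Keep the better half of the cliques, those at even or those at odd boundaries. Different cliques then do not overlap. Consider one clique, and assume by symmetry that its left line is the lower one. Then the ceilings of its requests are determined in the left piece.

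Call a half-open dyadic interval $J$ of heights *heavy* if the requests with $g_j\in J$ have total bandwidth at least $|J|/\eta$. Every ceiling lies in a maximal heavy interval, of length at least $\eta$. These maximal intervals are disjoint. Their total length is at most $2\eta\sigma$, because the clique has total bandwidth at most $2\sigma$. By maximality, the requests of $J$ have total bandwidth below $2|J|/\eta$. We discard two more sets.

- Discard the requests of $J$ whose windows are shorter than $2|J|$. They lie in a range of length $3|J|$, so over all $J$ their bandwidth is at most $6\eta\sigma$.
- Extend $J$ downwards by $2|J|/\eta$ to obtain $\hat J$, and order the intervals by nonincreasing length. Discard the requests of $J$ if $\hat J$ meets at least $\eta^{-2}$ earlier extensions. In that case $J$ lies in the concentric triples of all those extensions. All triples together have length at most $18\sigma$. So the discarded intervals have total length at most $18\eta^2\sigma$, and their requests have bandwidth at most $36\eta\sigma$.

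Altogether, the discarded tight requests of scale $\sigma$ have load at most $60\eta\sigma\le\sigma/(3K^2)$. By Fact 3 and eligibility, their union over all scales is thin.

Color the remaining intervals greedily with $\eta^{-2}$ colors so that extensions of one color are disjoint, and keep the best color. Split the requests of each $J$ into at most $7/\eta$ *bundles*. A bundle is either a single request with $b_j>|J|$, or a set of total bandwidth at most $|J|$. Let its thickness $\theta$ be $b_j$ or $|J|$, respectively. Keep the best bundle of each $J$.

Let $g$ and $g^*$ be the smallest and largest ceilings in a kept bundle. Its box is the union of its intervals times $[g-\theta,g]$. This height range lies in $\hat J$ and in the window of every member. So the boxes avoid each other and the anchors, and they lie under the capacity.

Let $t$ be the last slot of the left piece with $\max F(t)\le g^*$. Every member of the bundle contains $t$ and $t+1$, while no higher box of the clique contains $t$. Give the box a mast in the gap column between $t$ and $t+1$, reaching height $4\sigma$. No anchor meets this mast, since such an anchor would force $\max F(t+1)=\max F(t)$, whereas $\max F(t+1)>g^*$.

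**Step 4: the heights lie in a polynomial set.** Start at a raised rectangle. Pass to the rectangle that stopped it, or to the anchor that defines the top of the box that stopped it. Continue until a capacity value or a grid line is reached.

At each step, the bottom region of the next rectangle is the top region of the current one. In the case of a box, this holds because its slots lie in one region. Every rectangle has bandwidth at least $\eta/2$ times its original top, so the chain has $O(1/\eta)$ tops in each zone. Its distinct top regions form a path that survived Step 2. Hence the chain has bounded length.

Every horizontal side is therefore obtained from a capacity value or a grid line by adding or subtracting boundedly many bandwidths and powers of two in $[\eta/2,\max c]$. All such numbers form a computable set $\mathcal H$ of polynomial size.

**Step 5: depth.** Let $Q$ be a tall rectangle or a box, and let $h(Q)$ be its top, ignoring any mast. There is a slot at which, going up from $Q$, we pass boundedly many tiles and then meet either an anchor $B(Q)$ or nothing:

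- For a tight box, use the slot $t$ above. No tile intervenes.
- For a roomy box, use a slot that defines the ceiling of a member. Again no tile intervenes.
- For a tall request, use a slot that defines its ceiling. The intervening requests had tops in $(\eta\sigma,2\sigma]$, so each has bandwidth at least $\eta^2\sigma/2$.

Give $Q$ the class $\lfloor\log_{1/\delta}h(Q)\rfloor$. The tiles above $B=B(Q)$ at its post are not anchors, and have $h\in[\delta c_B,c_B]$. They belong to two classes. Both differ from the class of $Q$, because $h(Q)\le2\delta^5c_B$.

Toss a fair coin for each class. Keep $Q$ if its own class shows heads and, when $B(Q)$ exists, those two classes show tails. Some outcome keeps at least $1/8$ of the profit in these tiles. For every kept $Q$, the anchor $B(Q)$ has depth 1 if it exists. At its post, every anchor is either last or adjacent to a kept tile. Thus the whole family has bounded depth.

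**Step 6: the algorithm.** For each of the three residue classes, apply Lemma 2 to the following tiles. Their horizontal sides are in $\mathcal H$, and apart from masts they lie under the capacity.

1. A wide request with bottom at most $2\delta^5c_j$.
2. A narrow request with top at most $2b_j/\eta$.
3. An interval times a grid strip of a zone $\sigma$. Fill it, using Fact 1, with requests that are eligible for $\sigma$ and lie within the interval.
4. A box in a zone $\sigma$, with a mast reaching $4\sigma$. Fill it in the same way, using only requests that contain both slots beside the mast.

In a disjoint family, a wide request occurs at most once. Two disjoint tiles of the fourth kind in one zone share no request, since the mast of the lower would meet the upper. Hence a narrow request occurs at most $M=O(\eta^{-1}\log K)$ times.

Give a tile of the first kind its profit as weight, and every other tile its profit divided by $M$. After duplicates are removed, a disjoint family yields a feasible solution whose profit is at least the family's weight.

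The family of Steps 1–5 is among the candidates. Apart from the deletion in Step 2 and two thin sets, we lost only factors that depend on $K$. Since $\epsilon\le\gamma$, its weight satisfies the stated bound. ∎

## 5 High Requests

Let $H=\{A\in G: b_A\ge c_A/2\}$. The anchors outside $H$ can be combined with all of $R$.

**Lemma 7.** *There is a polynomial-time algorithm with profit at least $p(\mathrm{High})+p(G\setminus H)-O(\gamma)$.*

*Proof.* Group with parameters $(8,m)$, losing at most $2\gamma$ from $R\cup(G\setminus H)$. In the stack, the requests of $R$ in one group have tops at most $2m8^mz/K\le z$. Place them in $[z,2z]$.

Above them, apply Fact 2 to the wide requests of the group that are not in $R$, with capacity $c-2z$. The anchors outside $H$ fit under this capacity, since $(1/2+\delta^5)c_j\le c_j-2z$. Finally, $\mathrm{High}\subseteq R$ is disjoint from $G$. ∎

### 5.1 Levels and Cells

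For an offset $o\in\{0,\dots,m-1\}$ define the *levels* $y_i=2^{-o}\Lambda^i$ for $i\ge0$, and put $y_{-1}=0$. *Band $i$* is $[y_i,y_{i+1})$, and $\mathrm{band}(j)$ is the band of $c_j$. A request of band $i$ is *regular* if $8y_i\le c_j<y_{i+1}/2$.

Remove from $H$ and $\mathrm{High}$ the irregular requests, and the anchors with $Y(A)\in[y_a,2y_a)$ for some $a\ge0$. For some offset this loses at most $5\gamma$. Fix that offset, and call the remaining sets $H'$ and $E$. Our algorithms try all offsets, and in the rest of this section they use only regular requests.

A *placement* is a request $A$ with $b_A\ge c_A/2$, drawn with bottom $2y_{a(A)}$ and under the capacity, where $-1\le a(A)<\mathrm{band}(A)$. Such a request is not in $R$. The placement *crosses* the levels $a(A)+1,\dots,\mathrm{band}(A)$, and it avoids the strip $[y_i,2y_i]$ of every other level.

A family of placements is *separated* if overlapping members cross no common level. It is *compatible* if any two overlapping members satisfy $a(B)>\mathrm{band}(A)$, in one of the two orders. A compatible family is feasible.

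Lower each $A\in H'$ to a placement by letting $a(A)$ be the band of $Y(A)$. This is valid because $Y(A)\le\delta^5c_A<y_{\mathrm{band}(A)}$. The resulting family is separated.

Given a separated family, a *cell of band $i\ge0$* is a maximal interval of slots where $c(t)\ge y_i$ and no placement crosses both $i$ and $i+1$. Each placement $A$ lies in a *top cell* of band $\mathrm{band}(A)$. If $a(A)\ge0$, it also lies in a *bottom cell* of band $a(A)$.

To *sample* the family, mark each cell with probability $q$, pairwise independently. Keep the placements whose top cell is marked and whose bottom cell, if any, is not. Each is kept with probability at least $q(1-q)$. The kept family is compatible: if $A$ and $B$ overlap and $a(B)=\mathrm{band}(A)$, then the top cell of $A$ is the bottom cell of $B$.

For $j\in R$, let $i_j$ be the least $i$ with $y_i\ge2m\rho_j$. Level $i$ is *open for $j$* if $i_j\le i\le\mathrm{band}(j)$ and no placement overlapping $j$ crosses $i$. We can then serve $j$ at height $y_i$ plus its height in the stack. Requests served in this way meet neither each other nor the placements.

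For $j\in E$, define $e_j$ by $y_{e_j}<g_j\le y_{e_j+1}$. Since $g_j\ge K\rho_j\ge2m\Lambda\rho_j$, we have $i_j\le e_j\le\mathrm{band}(j)$. Moreover:

> $(*)$ In $S^*$, every $A\in H'$ overlapping $j$ is either below $j$ with $\mathrm{band}(A)\le e_j$, or above $j$ with $a(A)\ge e_j$.

In particular, $I_j$ lies in one cell of band $e_j$. Let $E_1$ consist of those $j\in E$ that lie above an overlapping $A\in H'$ with $\mathrm{band}(A)=\mathrm{band}(j)$. For these requests $e_j=\mathrm{band}(j)$.

### 5.2 Using Open Levels

**Lemma 8.** *There is a polynomial-time algorithm whose profit, for every $q\in(0,1)$, is at least*
$$q(1-q)p(H')+(1-4q^2)p(E)-q\,p(E_1).$$

*Proof.* Given a compatible family, say that $j\in R$ is *rescued at level $i$* if $i$ is open for $j$ and one of the following holds: $i=i_j$, or a single placement overlapping $j$ crosses all of $i_j,\dots,i-1$. Such a level is the lowest open one, so it is unique. We maximize the profit of a compatible family plus that of the requests it rescues.

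A state $(i,A,A')$ consists of a level and two placements. Let $J$ be the interval strictly between their posts. We start at level 0, with dummy placements at the two ends of the time axis, and stop above the highest band. There are two moves.

1. Select a placement $B$ with $a(B)=i-1$ and $I_B\subseteq J$ that is compatible with $A$ and $A'$. Continue with both $(i,A,B)$ and $(i,B,A')$.
2. Collect the requests within $J$ that are rescued at level $i$ by the family $\{A,A'\}$. Continue with $(i+1,A,A')$.

Suppose the first move forgets $A$, although $A$ meets the new interval. Then $A$ contains the post of $B$, and compatibility gives $\mathrm{band}(A)\le i-2$. Hence $A$ is compatible with every later placement, and it crosses no level from $i-1$ on. It follows that every run selects a compatible family. It also follows that the second move collects exactly the requests within $J$ that this family rescues at level $i$. No request is counted twice.

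Conversely, process any compatible family in nondecreasing order of $a(\cdot)$. A placement $B$ cannot contain the post of an earlier placement $A$, since that would give $\mathrm{band}(B)\le\mathrm{band}(A)<a(B)$. A request rescued at level $i$ cannot contain the post of a placement with $a(A)<i$, since that placement would cross $i$. Thus the dynamic program finds the optimum.

Now sample $H'$, and fix $j\in E$. If $j\in E_1$, exclude the event that its cell of band $e_j$ is marked, which has probability $q$. Every kept placement below $j$ that overlaps $j$ then has band less than $\mathrm{band}(j)$. Call such a member of $H'$ *outer*. Its post is outside $I_j$, so it contains an end slot of $I_j$. Hence at most two outer placements cross any one level.

If $j$ is not rescued, then some kept $A$ overlapping $j$ crosses $i_j$, and some kept $B$ overlapping $j$ crosses $\mathrm{band}(A)+1$. By $(*)$, $A$ is below $j$, so it is outer.

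If $B$ were above $j$, then $(*)$ would give $a(B)=\mathrm{band}(A)=e_j$. The top cell of $A$ would be the bottom cell of $B$, which is impossible. So $B$ is outer as well. There are at most four such pairs, and each requires two distinct marked cells. This has probability at most $4q^2$. ∎

### 5.3 Packing Above an Unknown Floor

Lemma 8 gains nothing when almost all of $E$ lies in $E_1$. For that case we compute packings that do well on average above every possible floor.

**Lemma 9.** *There are an absolute constant $\beta_0\in(0,1)$ and a polynomial-time algorithm with the following property. Given a set $X$ of requests and a set $Z$ of $N$ nonnegative heights, it computes solutions $(P_r,Y_r)$, $r=1,\dots,L$, with $P_r\subseteq X$ and all heights at least $\min Z$. Their number $L=O(N)$ depends only on $N$.*

*Let $f$ be any map from slots to $Z$, and put $f_j=\max_{t\in I_j}f(t)$. If $W\subseteq X$ has a feasible assignment in which every $j$ has height at least $f_j$, then*
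$$\frac1L\sum_r p\big(\{j\in W\cap P_r:\ Y_r(j)\ge f_j\}\big)\ge\beta_0\big(p(W)-p(X)/8\big).$$

*Proof.* **An oracle.** The oracle receives thresholds $\lambda_j\in Z\cup\{\infty\}$ and returns a solution in which every $j$ has height at least $\lambda_j$. Prepare $m_0=1120$ slices of each order for $X$, with every request allowed. For an interval $J$, consider the following solutions on the requests within $J$.

(a) For a slot of $J$, schedule the requests containing it by Fact 4. Heights play the role of times, and $j$ has release time $\lambda_j$ and deadline $c_j$.

(b) For $y\in Z$, pack the requests with $\lambda_j\le y$ above height $y$, using Fact 1.

(c) For $y\in Z$ with $y\le\min_Jc$, apply Lemma 2 with $d=1$ to the tiles $I_j\times[h,h+b_j]$ of weight $p_j$, where $h\in Z$ and $\max\{\lambda_j,y-8b_j\}\le h\le y-b_j$. Remove duplicates, which loses a factor of at most 8.

(d) For such a $y$ and for $l\le m_0$, put the $l$-th slice of each order $k$ into $[y-2^{k+1},y-2^k]$. Keep the requests within $J$ whose height is at least $\lambda_j$.

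The oracle uses weighted interval scheduling to choose disjoint intervals, each with one of these solutions, of maximum total profit.

Put $\theta=1/(5m_0)$. We claim that there is $W'\subseteq W$, independent of the thresholds, with $p(W')\ge p(W)-p(X)/16$, such that the oracle earns at least
$$\theta\,p(\{j\in W':\lambda_j\le f_j\}).\tag{1}$$

Apply Lemma 3 to $F(t)=[f(t),c(t)]$. The line $y$ of a piece is the maximum of $f$ on it, so $y\in Z$. Divide $W$ into five types according to its feasible assignment. For each type, we bound the fraction that the oracle can earn of the requests with $\lambda_j\le f_j$.

1. *Requests meeting two pieces.* Use (a) at the even or at the odd boundaries. This earns $1/6$.
2. *Requests within a piece that cross its line.* They do not overlap, so (a) on their own intervals earns $1/3$.
3. *Requests within a piece and above its line.* Here (b) earns $1/10$.
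4. *Requests within a piece and below its line, with $y-f_j\le8b_j$.* They form a BAP solution for the capacity $y-f$. By Fact 5, applied upside down with $k=9$, they split into 18 classes that are disjoint when each $j$ is drawn at height $f_j$. In such a class, $j$ is the lowest tile at a slot attaining $f_j$. Hence (c) earns $1/144$.
5. *The remaining requests below a line.* Choose $k$ with $(y-f_j)/4<2^k\le(y-f_j)/2$. The requests with a given $k$ have $b_j<2^k$ and lie within $4\cdot2^k$ of their lines. They therefore split into seven sets that fit into height $2^k$. By Lemma 1, those not in a slice of order at most $k$ have total profit at most $70p(X)/m_0=p(X)/16$. These are the requests we omit from $W'$. For the correct $l$, solution (d) places any other one at height at least $y-2^{k+1}\ge f_j$. Hence (d) earns $1/m_0$.

One of the five types has a fifth of the profit, which proves (1).

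**The list.** Write $Z=\{z_0<\dots<z_{N-1}\}$ and $z_N=\infty$. Put $\kappa=32/\theta$ and $L=\kappa N$. Each request has a counter $x_j$, initially 0. In round $r$, call the oracle with $\lambda_j=z_{\lceil x_j/\kappa\rceil}$ to obtain $(P_r,Y_r)$. If $j\in P_r$, increase $x_j$ by $\kappa$. Otherwise decrease it by 1, unless it is 0.

A counter never exceeds $\kappa N$, so each request is selected at most $2L/\kappa$ times. The average of $p(P_r)$ is thus at most $\theta p(X)/16$. By (1), the requests of $W'$ with $\lambda_j>f_j$ have average profit at least $p(W)-p(X)/8$.

Fix $j$, and let $f_j=z_l$. Call a round *good* if $j$ is selected with $\lambda_j\ge f_j$. The potential $\max\{x_j-\kappa l,0\}$ increases only in good rounds, and by at most $\kappa$. A round with $\lambda_j>f_j$ is either good or decreases the potential by 1. So the number of rounds with $\lambda_j>f_j$ is at most $\kappa+1$ times the number of good rounds. The lemma follows with $\beta_0=1/(\kappa+1)$. ∎

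**Lemma 10.** *For every fixed power of two $q\le1/2$, there is a polynomial-time algorithm with profit at least*
$$q(1-q)p(H')+(1-q)p(E_1)+q\beta_0\big(p(E_1)-1/8\big).$$

*Proof.* Let $X_i$ be the set of regular $j\in R$ with $i_j\le i=\mathrm{band}(j)$. Let $Z_i$ consist of $2y_i$ and the tops of all possible placements of band $i$. Pad these sets to a common size $N$ with further heights in $(2y_i,y_{i+1}/2)$. Apply Lemma 9 in each band to obtain solutions $(P_{i,r},Y_{i,r})$.

For each $r$, apply Lemma 2 with $d=3$ to the following tiles, where $J$ ranges over all intervals.

- A placement $A$ gives the tile $I_A\times[y_{a(A)+1},\,2y_{a(A)}+b_A]$, of weight $q(1-q)p_A$.
- A *lid* $J\times[y_{i+1}/2,y_{i+1}]$ counts the requests of $X_i$ within $J$. Its weight is $1-q$ times their profit.
- A *box* $J\times[h,h']$, with $h<h'$ in $Z_i\cup\{y_{i+1}/2\}$, counts the requests of $P_{i,r}$ within $J$ that have $h\le Y_{i,r}(j)<h'$. Its weight is $q$ times their profit.

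*From tiles to a solution.* In a disjoint family the placements are separated, and no request is placed twice. A request is counted by at most one lid and at most one box. A counted request lies in one cell of its band, because a placement crossing both bounding levels would meet the lid or box. Sample the placements, and serve the counted requests as follows.

- If $j$ is counted by a lid of band $i$ and its cell is unmarked, then level $i$ is open for $j$. Serve it there.
- If $j$ is counted by a box and its cell is marked, serve it at height $Y_{i,r}(j)$. Overlapping placements of band $i$ end below the box. Those with $a(A)=i$ have a marked bottom cell and are not kept. No other overlapping placement meets $[2y_i,y_{i+1}/2]$.

The result is feasible, and its expected profit is at least the weight of the family. Pairwise independent marks have a sample space of polynomial size, so we can try all outcomes.

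*A heavy family.* Take the tiles of all placements in $H'$. Put a lid on each cell of band $i$ that contains a slot with $c(t)<y_{i+1}$. These lids count all of $E_1$.

For band $i$, let $f(t)$ be the top of the placement of band $i$ at $t$, or $2y_i$ if there is none. In each cell with a lid, and for each $h\in[2y_i,y_{i+1}/2)$, consider the maximal intervals on which $f\le h$. Each such interval $J$ occurs for a range of heights $[\max_Jf,h')$. Take the box $J\times[\max_Jf,h']$. All these tiles are disjoint.

The boxes count every $j\in E_1\cap P_{i,r}$ with $Y_{i,r}(j)\ge f_j$. By $(*)$ and the definition of $E_1$, the set $E_1\cap X_i$ lies above $f$ in $S^*$. Also $\sum_ip(X_i)\le1$. So by Lemma 9, for some $r$ the boxes count profit at least $\beta_0(p(E_1)-1/8)$.

It remains to check the depth. A lid is the highest tile at a slot with $c(t)<y_{i+1}$. Every other tile ends under a lid of its own band. Hence the first tile below a placement, if there is one, is a lid. At a slot attaining $\max_Jf$, the first tile below a box, if there is one, is a placement or a lid. The depth is therefore at most 3. ∎

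## 6 SAP Approximation Algorithm

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that SAP with arbitrary capacities has a deterministic polynomial-time $(1/2+\epsilon_0)$-approximation algorithm.*

*Proof.* Let $q_0$ be the power of two in $(\beta_0/8,\beta_0/4]$. Given $\gamma$, choose $\epsilon\le\min\{\beta_1\gamma,1/\Lambda\}$. For every $\delta\in\Delta$, run the algorithm of Fact 2 on the wide requests, the algorithms of Lemmas 5–8, and the algorithm of Lemma 10 with $q=q_0$. Return the best solution found.

Suppose that its profit is at most $1/2+\epsilon$, and take the $\delta$ given by Lemma 5. We derive the following in turn.

1. By Lemma 5, $p(G)\ge1/2-O(\epsilon)$.
2. By Fact 2, the narrow requests of $S^*$ have profit at least $1/2-O(\epsilon)$.
3. By Lemma 6, $p(\mathrm{Low})=O(\gamma+\epsilon/\beta_1)=O(\gamma)$. Hence $p(\mathrm{High})\ge1/2-O(\gamma)$.
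4. By Lemma 7, $p(G\setminus H)=O(\gamma)$. Hence both $p(H')$ and $p(E)$ are at least $1/2-O(\gamma)$.
5. By Lemma 8 with $q=\sqrt\gamma$,
$$\tfrac12+\epsilon\ge\tfrac12+\sqrt\gamma\,\big(\tfrac12-p(E_1)\big)-O(\gamma).$$
Hence $p(E_1)\ge1/2-O(\sqrt\gamma)$.

Lemma 10 now gives profit at least
$$\frac{q_0(1-q_0)}2+\frac{1-q_0}2+\frac{3q_0\beta_0}8-O(\sqrt\gamma)\ \ge\ \frac12+\frac{\beta_0^2}{32}-O(\sqrt\gamma).$$
The constant $\beta_0$ and the hidden constants do not depend on $\gamma$. For a sufficiently small absolute constant $\gamma$, this exceeds $1/2+\epsilon$, which is a contradiction. The theorem follows with $\epsilon_0=\epsilon$.

All parameters are absolute constants, and the numbers of orders, zones and bands are linear in the input length. The running time is therefore polynomial. ∎
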